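# The Optimal Number of Communication Rounds for Convex Federated Learning with Public Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much communication an aggregator can save by holding $n$ i.i.d. public examples. We consider smooth convex losses with a ridge penalty and condition number $\kappa$. The workers' data may be split arbitrarily and are accessed through exact aggregated gradients. The aggregator has unlimited computation. Suppose that $1\le n\le\kappa$, that the dimension satisfies $d\ge\mathrm{poly}(\kappa/\varepsilon)$, and that each round carries between $3\log d$ and $d^{1/4}$ gradient queries. The optimal number of rounds for relative accuracy $\varepsilon\le1/8$ is then, up to absolute constants,

$$\min\Big\{\sqrt\kappa\,\log\tfrac1\varepsilon,\ \ \frac\kappa n\log^2\tfrac1\varepsilon,\ \ \sqrt{\frac{\kappa\log d}{n}}\,\log\tfrac1\varepsilon\Big\}.$$

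The lower bound holds for all randomized algorithms, already on quadratics. It rules out a dimension-free $\sqrt{\kappa/n}$ rate: in exponentially high dimension, using each public example once is optimal. The last term is attained by a new momentum algorithm, FedRenew. Its guarantee depends on the Hessian trace in place of $d$, and is dimension-free for linear models with any smooth convex loss.

**Index Terms**—Federated learning, Public data, Momentum, Statistical preconditioning, Lower bounds

## 1 Introduction

Federated Learning (FL) trains a model on data that stay with the workers [1]. Communication is its main cost, especially when the data are non-i.i.d. One remedy is to give the aggregator a small dataset from the overall distribution. In pFedMo [2], for example, the aggregator runs Nesterov's method on a public i.i.d. dataset and mixes the result into the workers' models and momenta. The experiments in [2] show large gains, but the convergence bound does not involve the size of that dataset. This leaves a basic question: *how many rounds are $n$ public examples worth?*

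Two answers are available for smooth convex losses. Spending $n/R$ new examples in each of $R$ rounds reaches constant accuracy in about $\min\{\sqrt\kappa,\kappa/n\}$ rounds, in any dimension [11]–[13]. Reusing the examples gives $\widetilde O(\sqrt{\kappa/n})$ rounds, for ridge regression [6] and, by a recent result, for general losses [14]. The second bound is polynomially better, but its proofs pay logarithms of the dimension. It is natural to suspect that these logarithms are artifacts.

We show that they are necessary, and we find the exact law. Over $R$ rounds in dimension $d$, a public dataset of size $n$ is worth

$$\frac{n}{\min\{R,\log d\}}$$

new examples per round. All results concern ridge-regularized smooth convex losses and exact aggregated gradients. Our contributions are as follows.

- We prove a lower bound for every randomized algorithm, in dimension at least polynomial in the number of queries (Theorem 3). The aggregator may know its $n$ loss functions completely. In sufficiently high dimension, $n\le\sqrt\kappa\log(1/\varepsilon)$ examples save at most a constant factor over having none.
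- We propose FedRenew, which needs $O(J+\sqrt{\kappa J/n}\log(1/\varepsilon))$ rounds of $J=\lceil\log(r\kappa/\varepsilon)\rceil$ queries each, when $n$ is at least a constant times $J$ (Theorem 2). Here $r\le d$ is an intrinsic dimension, equal to 1 for scalar linear models. No continuity of the Hessian is assumed.
- We deduce the minimax number of rounds up to absolute constants for every $n$, provided $r\ge\mathrm{poly}(\kappa/\varepsilon)$ and each round carries between $3\log r$ and $r^{1/4}$ queries (Theorem 4).

Section 2 reviews related work. Section 3 gives the model and the algorithms, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Data at the Aggregator

Training on server data is proposed in [2], [3] as a remedy for heterogeneity. Statistical preconditioning uses such data to model curvature. DANE [4], DiSCO [5], SPAG [6] and proxy methods [8], [9] are fast when the server's Hessian is uniformly close to the global one. Beyond quadratics, this closeness is derived from extra assumptions such as Lipschitz Hessians [6], [7].

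The combination of full gradients with sampled loss functions appears in [10]. The closest work is that of Jin, Karmarkar, Sidford and Wang [14]. They solve each subproblem accurately and add noise, so that the same examples can serve the next subproblem. In our notation this gives $\widetilde O(\sqrt{\kappa/n})$ full gradients. FedRenew takes this idea from them. It adds a block structure, which yields the optimal power of the logarithm, and a denoising argument, which replaces $d$ by $r$.

### 2.2 Momentum and Variance Reduction

Our inner solver follows Katyusha [12] and MiG [13]. The resulting one-pass bound, Theorem 1, is essentially known (see also [11]), and we prove it for completeness. Our outer loop is the accelerated proximal point method [15]. Refining several time steps together is the principle of parallel-in-time integration [16]. Charging Gaussian noise to the Hessian trace is familiar from private optimization [17].

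### 2.3 Lower Bounds

The multi-round lower bounds in [11], [18] restrict how iterates may be formed. Novoselov et al. [19] treat sample reuse under interpolation by hiding the links of a chain from the sample. These works do not give a cost of reuse that grows with the dimension.

We use three earlier ideas: coordinates missed by a whole sample [20], polynomial lower bounds for linear equations [21], and the reduction of adaptive queries to block Krylov spaces [22]. The new step is a spectrum on which exponentially rare missed coordinates determine the complexity.

## 3 Algorithm Design

### 3.1 Problem Formulation

There are $N$ workers. Worker $i$ holds $D_i$ examples with average loss $G_i$, and $D=\sum_iD_i$. Let $P$ be the pooled data distribution and $f(x;z)$ the loss on example $z$. The objective is

$$F(x)=G(x)+\frac\mu2\|x\|^2,\qquad G(x)=\sum_{i=1}^N\frac{D_i}{D}G_i(x)=\mathbb E_{z\sim P}f(x;z),\qquad x\in\mathbb R^d. \tag{1}$$

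Nothing is assumed about how the data are split. Let $x^*$ be the minimizer, $F^*=F(x^*)$ and $\Delta=F(0)-F^*$.

The aggregator receives $n$ i.i.d. examples from $P$, with complete descriptions of their loss functions. In one *round*, it chooses at most $Q$ points and receives the value and gradient of $G$ at each. It sees only these aggregates. An output $\hat x$ is *$\varepsilon$-accurate* if $F(\hat x)-F^*\le\varepsilon\Delta$.

Throughout, $0<\varepsilon\le1/8$, logarithms are natural, and $c,C,C_0,C_1,C_2$ are absolute positive constants.

TABLE 1: Key Notations

| Symbol | Meaning |
|---|---|
| $\beta,\ \mu,\ \kappa$ | smoothness, ridge parameter, and $\kappa=\beta/\mu\ge1$ |
| $n$ | number of public examples |
| $R,\ Q$ | number of rounds, and queries per round |
| $r$ | intrinsic dimension (Assumption 2) |
| $L$ | $\log(1/\varepsilon)$ |
| $J,\ K,\ T$ | block length, number of blocks, and $T=KJ$ |
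| $I,\ b$ | rounds per block, and batch size |

### 3.2 FedRenew Algorithm

#### 3.2.1 Aggregator Epoch

Let $\Psi=\mathbb E_z\psi(\cdot;z)$, where each $\psi(\cdot;z)$ is convex and $\beta'$-smooth. Algorithm 1 uses one exact gradient and one batch of public examples.

**Algorithm 1** Epoch

Input: anchor $\tilde x$, gradient $\nabla\Psi(\tilde x)$, point $v_0$, weight $\alpha\in(0,1)$, examples $z_0,\dots,z_{b-1}$.

1. Set $\eta=\frac{1-\alpha}{\alpha(2-\alpha)\beta'}$, and write $x_i=(1-\alpha)\tilde x+\alpha v_i$.
2. For $i=0,\dots,b-1$, set $v_{i+1}=v_i-\eta\,[\nabla\Psi(\tilde x)+\nabla\psi(x_i;z_i)-\nabla\psi(\tilde x;z_i)]$.
3. Return $\tilde x^+=\frac1b\sum_{i=1}^bx_i$ and $v_b$.

#### 3.2.2 Momentum Update

The first round obtains $\nabla G(0)$. If it vanishes, the output is $0$. Otherwise we rescale $x$ and $F$ so that $\mu=1$, $\beta=\kappa$ and $\|\nabla G(0)\|=1$. This preserves $\kappa$ and $r$, and gives

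$$\|x^*\|\le1,\qquad \frac1{4\kappa}\le\Delta\le\frac12. \tag{2}$$

Put $H=r\kappa/\varepsilon$ and

$$J=\lceil\log H\rceil,\quad I=C_1J,\quad b=\lfloor n/I\rfloor,\quad \sigma=H^{-C_2},\quad \lambda=\frac{2048\kappa}{b},\quad \Lambda=1+\lambda,$$

$$q=\Lambda^{-1/2},\quad \theta=\frac\lambda\Lambda,\quad \gamma=\frac{1-q}{1+q},\quad K=\Big\lceil\frac{\sqrt\Lambda\,\log(16/\varepsilon)}{J}\Big\rceil .$$

Here $C_1$ is an integer, and we require $n\ge2048I$. Define

$$\mathsf c(u,u')=\theta\big(u'+\gamma(u'-u)\big),\qquad \Psi_w(X)=G(X)+\frac\Lambda2\|X-w\|^2,\qquad \operatorname{prox}(w)=\arg\min\Psi_w .$$

The accelerated proximal point method for $F$ is

$$X_t=\operatorname{prox}\big(\mathsf c(X_{t-2},X_{t-1})\big). \tag{3}$$

#### 3.2.3 Renewal

FedRenew approximates $J$ steps of (3) together, passing once through the $I$ batches. It then adds Gaussian noise that masks the remaining dependence on the data, so that the same batches can be used again. The accumulated noise $\Xi$ may have a huge norm. It is tracked separately and subtracted at the end.

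**Algorithm 2** FedRenew

1. Form $I$ disjoint public batches of size $b$. Set $X_{-1}=X_0=\Xi_{-1}=\Xi_0=0$.
2. For each block $k=1,\dots,K$:
   - (a) For $t=1,\dots,J$, set $X_t\leftarrow\mathsf c(X_{t-2},X_{t-1})$ and $\Xi_t\leftarrow\mathsf c(\Xi_{t-2},\Xi_{t-1})$.
   - (b) For $i=1,\dots,I$, obtain $\nabla G(X_1),\dots,\nabla G(X_J)$ in one round. Then, simultaneously for $t=1,\dots,J$, replace $X_t$ by the output $\tilde x^+$ of Algorithm 1 on $\Psi_{\mathsf c(X_{t-2},X_{t-1})}$. Use $\tilde x=v_0=X_t$, $\alpha=31/32$, $\beta'=\kappa+\Lambda$ and batch $i$.
   - (c) Draw independent $\xi,\xi'\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Set $(X_{-1},X_0)\leftarrow(X_{J-1}+\xi,\,X_J+\xi')$ and $(\Xi_{-1},\Xi_0)\leftarrow(\Xi_{J-1}+\xi,\,\Xi_J+\xi')$.
3. Output $\hat x=X_0-\Xi_0$.

## 4 Theoretical Results

### 4.1 Preliminaries

**Assumption 1.** *(Smooth convex losses.) Each $f(\cdot;z)$ is convex and has a $\beta$-Lipschitz gradient.*

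**Assumption 2.** *(Intrinsic dimension $r\ge1$.) For a standard Gaussian vector $g$ and all $s>0$,*

$$\mathbb E\,G(sg)\le G(0)+\beta rs^2/2 .$$

Assumption 1 implies Assumption 2 with $r=d$. By the heat equation, Assumption 2 also holds if $G$ is $C^2$ and $\operatorname{tr}\nabla^2G\le\beta r$ everywhere.

For a linear model with features of norm at most 1 and a convex loss that is $\beta$-smooth in the outputs, we may take $r$ to be the number of outputs. Indeed, each output of the model $sg$ is a centered Gaussian of variance at most $s^2$.

**Lemma 1.** *In Algorithm 1, let the examples be i.i.d. and independent of the other inputs. Let $u$ minimize $\Psi$, and put $c_\alpha=\frac{\beta'\alpha^2(2-\alpha)}{2(1-\alpha)}$. Then*

$$\mathbb E\Big[\Psi(\tilde x^+)-\Psi(u)+\frac{c_\alpha}b\|v_b-u\|^2\Big]\le(1-\alpha)\big(\Psi(\tilde x)-\Psi(u)\big)+\frac{c_\alpha}b\|v_0-u\|^2. \tag{4}$$

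*If $v_0=\tilde x$ and $\Psi$ is $(\beta'/\kappa')$-strongly convex, then*

$$\mathbb E\,\Psi(\tilde x^+)-\Psi(u)\le\Big(1-\alpha+\frac{\kappa'}{(1-\alpha)b}\Big)\big(\Psi(\tilde x)-\Psi(u)\big). \tag{5}$$

**Theorem 1.** *Under Assumption 1, for all $R\ge1$ and $n\ge0$, there is an $R$-round algorithm with $Q=1$ that uses each public example in at most one step and satisfies*

$$\mathbb E F(\hat x)-F^*\le C\Delta\Big(1+\sqrt{\tfrac{1+n/R}{\kappa}}\Big)^{-cR}.$$

*Proof.* Both statements are proved in Appendix A. □

### 4.2 Virtual Update

Lemma 1 does not apply directly after the first block, because the iterates then depend on the batches. We therefore define a *virtual update*: Algorithm 2 with step (b) replaced by the exact recursion (3). It does not use the public data.

Number its steps $t=1,\dots,T$. Let $\bar X_t,\bar\Xi_t$ be its values when first computed, before step (c). Put $x_t=\bar X_t-\bar\Xi_t$, with $x_{-1}=x_0=0$. Step (c) leaves these differences unchanged.

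In the next two lemmas, Assumptions 1 and 2 hold and $n\ge2048I$.

**Lemma 2.** *For $C_2$ large enough, there is an event $\mathcal A$, determined by the Gaussian vectors, with $\Pr(\mathcal A)\ge1-1/(100T)$. On $\mathcal A$, we have $F(x_T)-F^*\le\varepsilon\Delta/4$ and, for all $t$ and $x$,*

$$\|x_t\|\le3,\qquad\|\nabla G(x+\bar\Xi_t)-\nabla G(x)\|\le1+\|x\|.$$

*Proof.* See Appendix B. □

### 4.3 Convergence Analysis

Run steps (a) and (b) from the virtual state at the start of block $k$. Let $e_k$ be the distance in $\mathbb R^{2d}$ between the resulting pair $(X_{J-1},X_J)$ and the corresponding virtual pair.

**Lemma 3.** *For $C_1$ large enough in terms of $C_2$, we have $\sum_{k=1}^K\mathbb E\min\{1,e_k/\sigma\}\le1/50$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $Q\ge J=\lceil\log(r\kappa/\varepsilon)\rceil$, and $n\ge2048C_1J$. Then FedRenew is $\varepsilon$-accurate with probability at least $0.95$, and its number of rounds is*

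$$O\Big(J+\sqrt{\kappa J/n}\,\log(1/\varepsilon)\Big).$$

*Proof.* Both statements are proved in Appendix C. □

If $Q=1$, the queries can be sent one at a time, which multiplies the number of rounds by $J$. For linear models, neither bound involves the number of features.

### 4.4 Lower Bound and Optimality

Define

$$m_r(R)=1+\frac{n}{\min\{R,\log r\}},\qquad \varphi_r(R)=R\log\Big(1+\sqrt{m_r(R)/\kappa}\Big). \tag{6}$$

**Theorem 3.** *Let $R,Q\ge1$, $n\ge0$, $\kappa\ge1$ and $\sqrt d\ge80(R+2)^2(QR+1)$. For every randomized algorithm with $R$ rounds of $Q$ queries, there is a quadratic problem in dimension $d$ satisfying Assumption 1 on which, with probability at least $4/5$,*

$$F(\hat x)-F^*\ge\frac\Delta4\,e^{-252\,\varphi_d(R)}.$$

*The pooled dataset has only $O(R^2m_d(R))$ examples.*

*Proof.* See Appendix D. □

The mechanism is as follows. A direction that is curved for a fraction $h$ of the examples is missed by the whole public dataset with probability about $e^{-nh}$. To the aggregator, all missed directions look alike. Long steps are needed in the flat ones, and these steps amplify the rare curved ones exponentially. Over $R$ rounds, fractions up to $h\approx R/n$ therefore matter, provided the dimension is large enough to contain such directions.

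Let $\mathcal R$ be the least $R\ge1$ for which some $R$-round algorithm is $\varepsilon$-accurate with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2.

**Theorem 4.** *Let $r\ge(\kappa/\varepsilon)^{C_0}$ be an integer, and let $3\log r\le Q\le r^{1/4}$. For every $n\ge0$,*

$$\mathcal R=\Theta(R^*),\qquad R^*=\min\{R\in\mathbb Z_{\ge1}:\varphi_r(R)\ge L\}.$$

*In particular, for $1\le n\le\kappa$,*

$$\mathcal R=\Theta\Big(\min\Big\{\sqrt\kappa\,L,\ \frac\kappa nL^2,\ \sqrt{\frac{\kappa\log r}n}\,L\Big\}\Big). \tag{7}$$

*The same holds for the class of all problems of dimension $d=r$ that satisfy Assumption 1. If $\log r\ge R^*$, it holds for every $1\le Q\le r^{1/4}$, and the one-pass algorithm of Theorem 1 is optimal.*

*Proof.* See Appendix E. □

Theorem 3 also constrains some methods with local steps. Give each worker one example of the hard problem, so that its Hessian has the form $\mu\,\mathrm{Id}+\beta\Pi$ for a projection $\Pi$. Every polynomial in this matrix is affine in $\Pi$. An aggregation of FedAvg [1] or FedNAG [24], with any number of local steps and common step sizes, can therefore be simulated with three gradient queries.

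## 5 Conclusion

We determined the number of rounds that public i.i.d. data save in ridge-regularized smooth convex FL, in the parameter range of Theorem 4. Reuse of the data has an unavoidable cost, set by the logarithm of the intrinsic dimension, and FedRenew pays that cost up to a constant.

Three questions remain open. With one query per round and $\log r<R^*$, our bounds can differ by a factor $O(\log r)$. The lower bound does not cover protocols that inspect individual workers' messages, as the scores of [2] do. Finally, our upper bounds do not cover non-convex losses or noisy aggregated gradients.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Write the bracket in step 2 as $g=\nabla\Psi(x_i)+e$, and put $w=v_{i+1}-v_i=-\eta g$. Let

$$B=\Psi(\tilde x)-\Psi(x_i)-\langle\nabla\Psi(x_i),\tilde x-x_i\rangle .$$

Given the past, $\mathbb Ee=0$. Convexity and smoothness of each $\psi(\cdot;z)$ give $\mathbb E\|e\|^2\le2\beta'B$. Since $\alpha/(2\eta)=c_\alpha$, smoothness of $\Psi$ gives

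$$\Psi(x_{i+1})\le\Psi(x_i)+\alpha\langle g,u-v_i\rangle+c_\alpha\big(\|v_i-u\|^2-\|v_{i+1}-u\|^2\big)-\alpha\langle e,w\rangle-\frac{\beta'\alpha^2}{2(1-\alpha)}\|w\|^2 .$$

The last two terms sum to at most $(1-\alpha)\|e\|^2/(2\beta')$, whose mean is at most $(1-\alpha)B$. Also $\alpha(u-v_i)=\alpha(u-x_i)+(1-\alpha)(\tilde x-x_i)$, so convexity gives

$$\Psi(x_i)+\alpha\langle\nabla\Psi(x_i),u-v_i\rangle+(1-\alpha)B\le\alpha\Psi(u)+(1-\alpha)\Psi(\tilde x).$$

Averaging over $i$ and applying Jensen's inequality proves (4). Strong convexity and $\alpha^2(2-\alpha)\le1$ then give (5). □

*Theorem 1.* Take $\Psi=F$, $\beta'=2\beta$, $\kappa'=2\kappa$ and $b=\lfloor n/R\rfloor$. Use a new batch in each round. If $b\ge1$, then $1+n/R\le3b$.

If $b=0$, use Nesterov's method, whose gap is at most $2\Delta(1-(1+\kappa)^{-1/2})^R$ [23].

If $b\ge32\kappa$, use (5) with $1-\alpha=\sqrt{2\kappa/b}$. Each round multiplies the expected gap by at most $2\sqrt{2\kappa/b}\le1/2$.

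If $1\le b<32\kappa$, use $\alpha_j=2/(j+3)$ in epoch $j$. Start with $v_0=\tilde x$ and pass both outputs to the next epoch. We have $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$, and $c_{\alpha_j}/\alpha_j^2$ decreases from $3\beta$. Dividing (4) by $\alpha_j^2$ and telescoping shows that $j$ epochs multiply the expected gap by at most

$$\frac{4(2+6\kappa/b)}{(j+3)^2}\le\frac{280\kappa}{bj^2}.$$

Restarting halves it every $O(\sqrt{\kappa/b})$ rounds. Each of the three cases gives the stated bound. □

## Appendix B: Proof of Lemma 2

Since $b\ge2048$, we have $\Lambda\le1+\kappa$ and $T\le H^{O(1)}$. Here and in Appendix C, exponents $O(1)$ do not depend on $C_1$ or $C_2$.

**Step 1: the free recursion.** The recursion $u_t=\mathsf c(u_{t-2},u_{t-1})$ has the double characteristic root $1-q$. Its solution is $u_t=(1-q)^t[(t+1)u_0-t(1-q)u_{-1}]$, so

$$\|u_t\|\le(t+1)\big(\|u_0\|+\|u_{-1}\|\big). \tag{8}$$

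By the same formula, each $\bar\Xi_t$ is a centered isotropic Gaussian with variance at most $2T(T+1)^2\sigma^2$ per coordinate.

**Step 2: the noise barely changes any gradient.** Let $\bar G(x)=G(x)-G(0)-\langle\nabla G(0),x\rangle$, so that $0\le\bar G(x)\le\kappa\|x\|^2/2$. For any $x,\xi$, put

$$\chi(s)=\bar G(x+s\xi)+\bar G(x-s\xi)-2\bar G(x).$$

This is a sum of two Bregman divergences, so $\|\nabla G(x+\xi)-\nabla G(x)\|^2\le2\kappa\chi(1)$. The function $\chi$ is convex and $\chi(0)=0$. For $a\ge1$, convexity therefore gives

$$\chi(1)\le\frac{\chi(a)}a\le\frac{\bar G(2x)+Y(\xi)}a,\qquad Y(\xi)=\frac{\bar G(2a\xi)+\bar G(-2a\xi)}2 .$$

Set $\delta=\varepsilon/(1696\kappa T)$ and $a=4\kappa^2/\delta^2$. Let $\mathcal A$ be the event that $Y(\bar\Xi_t)\le1$ for all $t$. Assumption 2 and Step 1 give

$$\mathbb EY(\bar\Xi_t)\le4\kappa ra^2T(T+1)^2\sigma^2\le\frac1{100T^2}$$

for $C_2$ large enough. Markov's inequality gives the required probability. On $\mathcal A$,

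$$\|\nabla G(x+\bar\Xi_t)-\nabla G(x)\|\le\delta(1+\|x\|)\quad\text{for all }x\text{ and }t. \tag{9}$$

**Step 3: acceleration.** Put

$$y_t=x_t+\gamma(x_t-x_{t-1}),\qquad v_t=x_{t-1}+\frac{x_t-x_{t-1}}q,\qquad g=\lambda(y_t-x_{t+1}).$$

The optimality condition for (3) and linearity of $\mathsf c$ give

$$g=\nabla F(x_{t+1})+e,\qquad e=\nabla G(x_{t+1}+\bar\Xi_{t+1})-\nabla G(x_{t+1}).$$

Use 1-strong convexity and the inequality $\frac1{2\lambda}\|g\|^2+\frac12\|u-y_t+g/\lambda\|^2\ge\frac\theta2\|u-y_t\|^2$. For all $u$, they give

$$F(u)\ge F(x_{t+1})+\langle g,u-y_t\rangle+\frac{\|g\|^2}{2\lambda}+\frac\theta2\|u-y_t\|^2-\langle e,u-x_{t+1}\rangle. \tag{10}$$

We have $q^2=\theta/\lambda$, $y_t-x_t=q(v_t-y_t)$ and $v_{t+1}=(1-q)v_t+qy_t-(q/\theta)g$. Expanding the square gives

$$\frac\theta2\|v_{t+1}-x^*\|^2\le\frac{(1-q)\theta}2\|v_t-x^*\|^2+\frac{q\theta}2\|y_t-x^*\|^2+\langle g,(1-q)x_t+qx^*-y_t\rangle+\frac{\|g\|^2}{2\lambda}.$$

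Add (10) at $u=x_t$ and $u=x^*$, with weights $1-q$ and $q$. For $V_t=F(x_t)-F^*+\frac\theta2\|v_t-x^*\|^2$, we obtain

$$V_{t+1}\le(1-q)V_t+\langle e,(1-q)x_t+qx^*-x_{t+1}\rangle .$$

By (2), $V_0\le2\Delta\le1$ and $\|x_t\|\le1+\sqrt{2V_t}$. Suppose that $\mathcal A$ holds and $V_t\le2$, so that $\|x_t\|\le3$. By (9), the last inner product is at most

$$\delta(1+\|x_{t+1}\|)(3+\|x_{t+1}\|)\le\delta(17+4V_{t+1}).$$

Since $\delta\le1/8$, this first gives $V_{t+1}\le9$, and then $V_{t+1}\le(1-q)V_t+53\delta$. By induction, for all $t\le T$,

$$V_t\le2\Delta(1-q)^t+53\delta T\le2\Delta(1-q)^t+\varepsilon\Delta/8\le2 .$$

Finally, $qT\ge\log(16/\varepsilon)$ gives $V_T\le\varepsilon\Delta/4$. □

## Appendix C: Proofs of Lemma 3 and Theorem 2

*Lemma 3.* Condition on the virtual Gaussian vectors, and assume $\mathcal A$. The public examples remain i.i.d. Fix a block and index its steps by $t=1,\dots,J$. Let $\Psi_t$ be the exact subproblem whose minimizer is $\bar X_t$. Put

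$$\mathcal E_t=\Psi_t(X_t)-\Psi_t(\bar X_t)\ge\frac\Lambda2\|X_t-\bar X_t\|^2,\qquad\mathcal E_{-1}=\mathcal E_0=0 .$$

*Initial error.* After step (a), the points $X_t-\bar\Xi_t$ follow the free recursion from two points of norm at most 3. By (8), their norms are at most $6(J+1)$. Lemma 2 then gives $\|\nabla G(X_t)\|\le H^{O(1)}$.

The map $\operatorname{prox}$ is nonexpansive, and $\|\operatorname{prox}(w)-w\|\le\|\nabla G(w)\|/\Lambda$. Hence $d_t=\|X_t-\bar X_t\|$, with $d_{-1}=d_0=0$, satisfies

$$d_t\le2d_{t-1}+d_{t-2}+H^{O(1)}.$$

Thus $d_t\le3^JH^{O(1)}=H^{O(1)}$. By smoothness, initially $\mathcal E_t\le H^{O(1)}$.

*One round.* Suppose two $\Lambda$-strongly convex functions differ by an affine function with gradient $p$. At any point, their optimality gaps satisfy

$$\mathrm{gap}'\le\mathrm{gap}+\|p\|\sqrt{2\,\mathrm{gap}/\Lambda}+\frac{\|p\|^2}{2\Lambda}\le2\,\mathrm{gap}+\frac{\|p\|^2}\Lambda. \tag{11}$$

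The subproblem used in step (b) differs from $\Psi_t$ in this way. In terms of the current distances $d_t$,

$$\|p\|^2/\Lambda\le\Lambda(2d_{t-1}+d_{t-2})^2\le12\mathcal E_{t-1}+6\mathcal E_{t-2}.$$

The current batch has not yet been used in this block, so it is independent of all the current $X_t$. Since $\kappa'=1+\kappa/\Lambda\le b/1024$, the factor in (5) is at most $1/16$. Apply (11), then (5), then (11) again:

$$\mathbb E[\mathcal E_t^{\rm new}\mid\text{past}]\le\tfrac14\mathcal E_t+\tfrac98\|p\|^2/\Lambda\le\tfrac14\mathcal E_t+14\mathcal E_{t-1}+7\mathcal E_{t-2}.$$

Because $\frac14+\frac{14}{64}+\frac7{64^2}<\frac12$, each round at least halves the expectation of $\sum_t64^{-t}\mathcal E_t$. After $I$ rounds, the conditional expectation of $e_k^2$ is at most $64^J2^{-I}H^{O(1)}=2^{-I}H^{O(1)}$. Removing the conditioning,

$$\sum_k\mathbb E\min\{1,e_k/\sigma\}\le\frac K{100T}+\frac{2^{-I/2}H^{O(1)}}\sigma\le\frac1{50}$$

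for $C_1$ large enough. □

*Theorem 2.* From a common starting pair, the real and virtual pairs after step (c) are Gaussian with covariance $\sigma^2\mathrm{Id}$. Their means are $e_k$ apart, so their total variation distance is at most $\min\{1,e_k/\sigma\}$.

Couple them maximally, block by block, until they first differ. The virtual chain keeps its own transition law, and hence remains independent of the public data. By Lemma 3, the pairs ever differ with probability at most $1/50$. The same lemma gives $\Pr(\sum_ke_k>\sigma)\le1/50$. With probability at least $0.95$, neither event occurs and $\mathcal A$ holds.

In that case the real and virtual noise vectors of block $k$ are $e_k$ apart. By (8), $\|\hat x-x_T\|\le2(T+1)\sigma$. Smoothness, Lemma 2 and (2) give

$$F(\hat x)-F^*\le2\big(F(x_T)-F^*\big)+(1+\kappa)\|\hat x-x_T\|^2\le\varepsilon\Delta$$

for $C_2$ large enough.

The number of rounds is $1+KI=1+C_1T$. Since $T\le J+\sqrt\Lambda\log(16/\varepsilon)$, $\Lambda=1+O(\kappa J/n)$ and $L\le J$, the bound follows. □

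## Appendix D: Proof of Theorem 3

Put $k=R+1$, $\ell=\min\{R,\log d\}$, $m=m_d(R)$ and $M=4k^2\lceil m\rceil$. For $0\le j\le k$,

$$M\ge8n,\qquad\frac{j^2}M\le\frac14,\qquad\frac{2nj^2}M\le\min\Big\{\frac{j^2}{2k},\frac\ell2\Big\}. \tag{12}$$

**Step 1: the spectrum.** Let $\lambda_j=\mu+\beta j^2/M$ for $j=0,\dots,k$, and let $s^2=M/\kappa$. Every polynomial $\rho$ of degree at most $k$ satisfies

$$\rho(0)=\sum_{j=0}^kw_j\rho(\lambda_j),\qquad w_j=\prod_{i\ne j}\frac{s^2+i^2}{i^2-j^2}.$$

Put $A=w_0=\prod_{i=1}^k(1+s^2/i^2)$. For $j\ge1$ we have $\prod_{i\ne j}|i^2-j^2|=(k-j)!\,(k+j)!/2$. Therefore

$$|w_j|=\frac{2As^2}{s^2+j^2}\prod_{i=1}^j\Big(1-\frac{2i-1}{k+i}\Big)\le\frac{2As^2}{j^2}\,e^{-j^2/(2k)}.$$

This Gaussian decay will offset the rarity of missed directions. Define

$$Z=\sum_j|w_j|e^{j^2/(4k)},\qquad\pi_j=|w_j|e^{j^2/(4k)}/Z .$$

Then $Z\le A(1+2\sum_{j=1}^ks^2/j^2)\le A^3$. If $\rho(0)=1$, the Cauchy–Schwarz inequality gives

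$$\sum_j\pi_j\,e^{-j^2/(2k)}\rho(\lambda_j)^2\ge Z^{-2}\ge A^{-6}. \tag{13}$$

Put $y=s/k\le3\sqrt{m/\kappa}$. Since $y\arctan(1/y)\le\frac\pi2\min\{y,1\}$ and $k\le2R$,

$$\log A\le\int_0^k\log\Big(1+\frac{s^2}{u^2}\Big)du=k\Big[\log(1+y^2)+2y\arctan\frac1y\Big]\le7k\log(1+y)\le42\,\varphi_d(R). \tag{14}$$

**Step 2: a random problem.** Form groups $j=0,\dots,k$, each of $W=\lfloor d/(k+1)\rfloor$ coordinates. Independently assign to each coordinate in group $j$ a uniformly random subset of $\{1,\dots,M\}$ of size $j^2$. Leftover coordinates get the empty set. Let $\Pi_z$ project onto the coordinates whose subset contains $z$.

Let $h\in\mathbb R^d$ have entries $\sqrt{2\lambda_j\pi_j/W}$ on group $j$, and zero on leftover coordinates. Draw a Haar-distributed orthogonal matrix $U$. Let $P$ be uniform on $\{1,\dots,M\}$, and set

$$f(x;z)=\frac\beta2\|\Pi_zU^\top x\|^2-\langle Uh,x\rangle .$$

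Assumption 1 holds. The Hessian of $F$ is $U\Gamma U^\top$, where $\Gamma$ is diagonal and equals $\lambda_j$ on group $j$. Also $U^\top x^*=\Gamma^{-1}h$ and $\Delta=\sum_j\pi_j=1$.

**Step 3: missed coordinates.** Call a coordinate *missed* if its subset contains no public example. Let $V_j$ be the span of the missed coordinates of group $j$, and let $d_j=\dim V_j$.

Given the public indices, the coordinates of group $j$ are missed independently. By (12), each is missed with probability

$$p_j\ge\Big(1-\frac{j^2}{M-n}\Big)^n\ge e^{-2nj^2/M}\ge\max\{e^{-j^2/(2k)},\,d^{-1/2}\}.$$

Put $\nu=QR+1$. The hypothesis on $d$ gives $Wp_j\ge40(k+1)\nu$. By Chebyshev's inequality, $\Pr(d_j<Wp_j/2)\le4/(Wp_j)$. Thus, with probability at least $0.95$, for all $j$,

$$d_j\ge\tfrac12We^{-j^2/(2k)}\quad\text{and}\quad d_j\ge20(k+1)\nu. \tag{15}$$

**Step 4: what the algorithm can learn.** Fix the subsets, the public indices and the algorithm's random seed. We reveal $U$ on a growing subspace $B$. We maintain that, given everything revealed, $U$ is uniform among the orthogonal maps with the revealed restriction to $B$.

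Let $S$ be the span of the coordinates that are not missed. It is invariant under $\Gamma$. Start with $B=S+\operatorname{span}\{h\}$. The restriction of $U$ to this space determines all the public loss functions.

For a query $x$, let $x^\perp$ be its component orthogonal to $UB$. If $x^\perp\ne0$, then $U^\top x^\perp$ is uniform on a sphere in $B^\perp$. We can therefore generate it by projecting a new standard Gaussian vector $g$ onto $B^\perp$ and rescaling. Reveal it, and replace $B$ by $B+\operatorname{span}\{g\}$. If $x^\perp=0$, draw $g$ and leave it unused. In both cases $U^\top x\in B$ afterwards.

After the queries of a round, replace $B$ by $B+\Gamma B$ and reveal $U$ on it. This determines $U\Gamma U^\top x$ for each query, and hence all values and gradients. Each of these operations preserves conditional uniformity.

Treat the output $\hat x$ as one more query, without the final enlargement. We obtain i.i.d. standard Gaussian vectors $g_1,\dots,g_\nu$ such that

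$$U^\top\hat x\in S+\operatorname{span}\{h,\Gamma h,\dots,\Gamma^Rh\}+\operatorname{span}\{\Gamma^lg_i:\ l\ge0,\ i\le\nu\}. \tag{16}$$

**Step 5: the error.** Let $h_j$ be the projection of $h$ onto $V_j$. Let $E_j$ be the span of the projections of $g_1,\dots,g_\nu$ onto $V_j$.

Under (15), $E_j$ is a uniformly random $\nu$-dimensional subspace of $V_j$. The projection of $h_j$ onto it has expected squared norm $\nu\|h_j\|^2/d_j$. By Markov's inequality and a union bound, with conditional probability at least $0.9$, for all $j$,

$$\operatorname{dist}(h_j,E_j)^2\ge\tfrac12\|h_j\|^2=\frac{\lambda_j\pi_jd_j}W\ge\tfrac12\lambda_j\pi_je^{-j^2/(2k)}.$$

By (16), there is one polynomial $p$ of degree at most $R$ such that, for every $j$, the projection of $U^\top\hat x$ onto $V_j$ lies in $p(\lambda_j)h_j+E_j$. Put $\rho(t)=1-tp(t)$. By (13) and (14),

$$F(\hat x)-F^*\ge\sum_j\frac{\rho(\lambda_j)^2}{2\lambda_j}\operatorname{dist}(h_j,E_j)^2\ge\frac14\sum_j\pi_je^{-j^2/(2k)}\rho(\lambda_j)^2\ge\frac14e^{-252\varphi_d(R)} .$$

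This has probability at least $0.85$ over the problem, the public data and the seed. Some fixed problem therefore attains at least that probability. □

## Appendix E: Proof of Theorem 4

For $a\ge1$ we have $m_r(aR)\ge m_r(R)/a$. Concavity of the logarithm then gives

$$\varphi_r(aR)\ge\sqrt a\,\varphi_r(R). \tag{17}$$

The same inequality holds with $1+n/R$ in place of $m_r(R)$.

*Lower bound.* We may assume $\mathcal R\le R^*$. Since $R^*\le2\sqrt\kappa L+1$ and $Q\le r^{1/4}$, Theorem 3 applies with $d=r$ and $R=\mathcal R$ when $C_0$ is large. Its problem satisfies Assumption 2. Success with probability $1/2$ therefore forces

$$252\,\varphi_r(\mathcal R)\ge\log\frac1{4\varepsilon}\ge\frac L3 .$$

By (17), $R^*\le756^2\,\mathcal R$.

*Upper bound.* If $R^*\le\log r$, apply Theorem 1 with $R$ equal to a large constant multiple of $R^*$. By (17), its expected gap is at most $\varepsilon\Delta/2$, and Markov's inequality finishes this case with $Q=1$.

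Now let $R^*>\log r$, and note that $J\le3\log r\le Q$. If $n<2048C_1J$, then $m_r(R^*)=O(1)$, so Theorem 1 again suffices with $O(R^*)$ rounds.

Otherwise, apply Theorem 2. We have $J\le3R^*$ and

$$L\le\varphi_r(R^*)\le R^*\sqrt{\frac{2n}{\kappa\log r}},$$

so FedRenew uses $O(R^*)$ rounds.

*Closed form.* If $1\le n\le\kappa$, then $m_r(R)\le2\kappa$, and

$$\varphi_r(R)=\Theta\Big(\max\Big\{\frac R{\sqrt\kappa},\ \sqrt{\frac{nR}\kappa},\ R\sqrt{\frac n{\kappa\log r}}\Big\}\Big).$$

Solving $\varphi_r(R)\ge L$ gives (7). □
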